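# Fuel and Power Thresholds for Stabilization of Continuous-Time Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stabilizable linear systems with additive Wiener noise when the time-averaged $q$th moment of the input is constrained. The smallest input level that keeps the second moment of the state bounded, starting from the origin, is compared with its known value $\rho$ for $q=2$, assumed positive. For $1<q<\infty$ the two agree up to dimension-free factors, and we find the best factors. For $q=1$, which constrains fuel, no dimension-free lower bound exists. With $n$ states the fuel threshold is at least $\rho/(4\sqrt n)$. When the noise enters through the input matrix, the infimum of its ratio to $\rho$ is $(\frac12+o(1))\sqrt{\log n/n}$. Linear policies always need at least $\sqrt{2/\pi}\,\rho$. All our lower bounds give divergence from every initial state.

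**Index Terms:** Stochastic systems, constrained control, minimum fuel, Riesz products.

## I. Introduction

An unstable system driven by noise cannot be held near the origin without a persistent control effort. In discrete time, hard input bounds fail under unbounded noise [3], and so do sufficiently small bounds on the average input power [2]. Cetinkaya and Kishida [1] gave a matrix inequality that certifies the failure of power-constrained control for Itô systems.

For additive noise, the exact power threshold comes from a Riccati equation. This is classical minimum-energy control. It underlies the signal-to-noise ratio formula of [4], and [5, Theorem 1.18] treats nonlinear feedback for fully actuated systems. Costs proportional to fuel are well understood for scalar diffusions, where they lead to reflecting controls [6].

In [1, Section II], first-moment constraints are listed among those that imply a power constraint. This implication is false: an input equal to $M$ with probability $1/M$, and to zero otherwise, has first moment $1$ and second moment $M$. However, an implication that fails for individual policies might still hold for the best ones. We therefore ask: *if stabilization needs much power, must it also need much fuel?* We know of no earlier comparison of these thresholds for vector systems.

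For additive noise we obtain the following answers.

- For every moment order $q\in(1,\infty)$, the threshold is comparable to the power threshold, with sharp constants given by Gaussian moments (Theorem 3.1 and Proposition 3.2).
- For fuel, the comparison loses at most a factor $4\sqrt n$. When noise and input enter through the same matrix, the worst loss is asymptotically $2\sqrt{n/\log n}$ (Theorem 4.1). Linear control cannot realize this saving.
- The more conservative certificate of [1] remains valid for fuel in every dimension, after its input level is multiplied by the sharp constant $0.6535\ldots$ (Proposition 3.3).

For arbitrary noise matrices, our bounds on the worst loss differ by a factor of order $\sqrt{\log n}$. We do not close this gap.

The lower bounds rest mainly on adjoint processes, in the spirit of [7]. For fuel, we throttle the noise in the adjoint so that it stays bounded, and use a convex comparison of the type in [8]. The controllers exploit Riesz products, as in Sidon's theorem [9], and the central limit theorem for lacunary series [10].

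Section II sets up the problem. Section III contains the general bounds and their tightness, and Section IV treats matched noise. Examples and conclusions follow in Sections V and VI.

**Notation:** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $q'=q/(q-1)$. We write $\zeta$ for a standard normal variable, $\gamma_r=(\mathbb E|\zeta|^r)^{1/r}$, and $\chi_m$ for the length of a standard normal vector in $\mathbb R^m$. For a centered real Gaussian vector $G$ with $\mathbb E\|G\|^2=s^2$, diagonalization and Jensen's inequality give
$$\min(1,\gamma_r)s\le(\mathbb E\|G\|^r)^{1/r}\le\max(1,\gamma_r)s,\qquad r\ge1.\tag{1}$$

## II. Moment-Constrained Control of Linear Stochastic Systems

Consider
$$dx=(Ax+Bu)\,dt+D\,dW,\qquad x(0)=x_0\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{2}$$
where $(A,B)$ is stabilizable. Policies are progressively measurable for a filtration in which $W$ is a Wiener process. For $1\le q<\infty$ we impose
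$$\frac1t\int_0^t\mathbb E\|u(s)\|^q\,ds\le\mu^q,\qquad t>0.\tag{3}$$
The constraint of [1] is the case $q=2$. We use two thresholds:

- $U_q$ is the infimum of the levels $\mu$ at which some policy achieves $\sup_t\mathbb E\|x(t)\|^2<\infty$ from $x_0=0$.
- $U_q^-$ is the supremum of the levels at which $\mathbb E\|x(t)\|^2\to\infty$ for every policy and every $x_0$.

Clearly $U_q^-\le U_q$.

Choose any $k$ eigenvalues of $A$ with positive real parts, counted with multiplicity. Schur triangularization gives a surjection $T:\mathbb C^n\to\mathbb C^k$ with $TA=\hat AT$, where $\hat A$ has these eigenvalues. Put $\hat B=TB$ and $\hat D=TD$. The pair $(\hat A,\hat B)$ is controllable, so we can choose coordinates in which $\int_0^\infty e^{-\hat At}\hat B\hat B^*e^{-\hat A^*t}dt=I$. Equivalently,
$$\hat A+\hat A^*=\hat B\hat B^*.\tag{4}$$
We call this a *reduction*, and write $\hat\rho=\|\hat D\|_F$.

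The *full* reduction uses all such eigenvalues and can be taken real. For it, $P=T^{\mathsf T}T$ is the maximal solution of $A^{\mathsf T}P+PA-PBB^{\mathsf T}P=0$. The stabilizing solutions $P_\varepsilon$ of the equation with $\varepsilon I$ added decrease to $P$ as $\varepsilon\downarrow0$ [12]. We assume throughout that
$$\rho:=\sqrt{\operatorname{tr}(D^{\mathsf T}PD)}>0.$$

For a reduction, define
$$\xi=\int_0^\infty e^{-\hat A^*t}\hat D\,dW,\qquad |||p|||=\sup_{t\ge0}\|\hat B^*e^{-\hat A^*t}p\|,\qquad w=\mathbb E|||\xi|||.$$
Controllability makes $|||\cdot|||$ a norm. The matrix $X=\mathbb E\xi\xi^*$ solves $\hat A^*X+X\hat A=\hat D\hat D^*$. Hence (4) gives $\mathbb E\|\hat B^*\xi\|^2=\hat\rho^2$.

**Lemma 2.1.** *Every reduction with $\hat\rho>0$ satisfies the following.*

*(a) $U_q^-\ge\hat\rho^2/\|\hat B^*\xi\|_{L^{q'}}$ for $1<q<\infty$.*

*(b) $U_1^-\ge\hat\rho^2/(4w)$.*

*(c) If each $u(t)$ is centered Gaussian and (3) holds with $q=1$ and $\mu<\gamma_1\hat\rho$, then $\mathbb E\|x(t)\|^2\to\infty$.*

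*Proof.* For a progressively measurable $\theta$ with values in $[0,1]$, let
$$dp=-\hat A^*p\,dt+\theta\hat D\,dW,\qquad p(0)=0.$$
Itô's formula gives
$$\mathbb E[p(t)^*Tx(t)]=\hat\rho^2\int_0^t\mathbb E\theta\,ds+\int_0^t\mathbb E[p^*\hat Bu]\,ds.\tag{5}$$
The stochastic integrals have mean zero by Davis's inequality, since $\mathbb E\sup_{s\le t}\|x(s)\|<\infty$. The last integrand is integrable in each case below. As $\mathbb E\|p(t)\|^2\le\operatorname{tr}X$, divergence follows whenever the real part of (5) grows linearly.

For (a) and (c), take $\theta=1$. Then $\xi$ has the law of $p(t)$ plus an independent centered vector, so the moments of $\|\hat B^*p(t)\|$ are at most those of $\|\hat B^*\xi\|$. Hölder's inequality proves (a). For (c), use (1) to get $|\mathbb Ep^*\hat Bu|\le\hat\rho\,\mathbb E\|u\|/\gamma_1$.

For (b), take the Lipschitz feedback $\theta=(1-|||p|||/(2w))_+$. Whenever $|||p|||>2w$, the noise is off and $|||p|||$ is nonincreasing. Thus $\|\hat B^*p\|\le|||p|||\le2w$ at all times.

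On an extended space, take an independent Wiener process $W'$ and set
$$p'(t)=\int_0^te^{-\hat A^*(t-s)}\sqrt{1-\theta^2}\,\hat D\,dW'.$$
By Lévy's characterization, $p+p'$ has the law of the adjoint with $\theta=1$. Given the original randomness, $p'$ has mean zero. Jensen's inequality yields $\mathbb E|||p(t)|||\le w$, and hence $\mathbb E\theta\ge1/2$. The real part of (5) is therefore at least $(\hat\rho^2/2-2w\mu)t$. ∎

Our main example is a bank of $N$ oscillators with one real input and one real noise:
$$dz_j=(a+2\pi i\nu_j)z_j\,dt+u\,dt+dW,\qquad \nu_j=(2N+1)^j,\quad 1\le j\le N.\tag{6}$$
Here $a>0$ and $z_j\in\mathbb C$. As a real system it is controllable, with $n=2N$ and $D=B$. By (4), $\rho^2=2na$.

At each integer time $k$, the controller selects $c(k)\in\mathbb C^N$. It applies $u(k+s)=e^{as}v(s)$ for $0\le s<1$, where $v$ is real and
$$\int_0^1v(s)e^{-2\pi i\nu_js}\,ds=c_j(k),\qquad 1\le j\le N.\tag{7}$$
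Then
$$z(k+1)=e^a\bigl(z(k)+c(k)+\eta(k)\bigr),\tag{8}$$
where $\eta_j(k)=\int_0^1e^{-(a+2\pi i\nu_j)s}\,dW(k+s)$. The vectors $\eta(k)$ are independent and centered Gaussian. Their real covariance lies between $e^{-2a}I/2$ and $I/2$.

**Lemma 2.2.** *Let $c\in\mathbb C^N$, $\sigma=\sqrt2\|c\|$ and $|c|_\infty=\max_j|c_j|$.*

*(a) There is a solution of (7) with $\|v\|_{L^1}=(1+1/N)|c|_\infty$.*

*(b) For $1<q<\infty$ and $\varepsilon>0$, there is a solution with*
$$\|v\|_{L^q}\le(1/\gamma_{q'}+\varepsilon)\sigma+C_{q,\varepsilon}|c|_\infty,$$
*where $C_{q,\varepsilon}$ does not depend on $N$.*

*Both solutions are Borel in $c$, and $\|v\|_{L^\infty}\le C\|c\|$ with $C$ independent of $c$.*

*Proof.* Take $v=0$ if $c=0$. We use that an integer has at most one representation $\sum_jl_j\nu_j$ with integers $|l_j|\le N$.

(a) For $|d|\le1$, the function
$$K_d(t)=1+2\operatorname{Re}\sum_{l=1}^N\Bigl(1-\frac l{N+1}\Bigr)d^le^{ilt}$$
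is a Fejér mean of a probability measure, so it is nonnegative. Put $M=(1+1/N)|c|_\infty$, $d_j=c_j/|c|_\infty$, and $v(s)=M\prod_jK_{d_j}(2\pi\nu_js)$. Uniqueness of representations gives (7) and $\int_0^1v=M$.

(b) We use the product argument of [10], [11]. Put
$$X_j(s)=\frac2\sigma\operatorname{Re}(c_je^{2\pi i\nu_js}),\qquad S=\sum_jX_j,\qquad \Pi_\tau=\prod_j(1+i\tau X_j).$$
Since $\sum X_j^2\le2$, we have $|\Pi_\tau|\le e^{\tau^2}$. Moreover $\int_0^1\Pi_\tau=1$, and the Fourier coefficient of $\operatorname{Im}\Pi_\tau$ at $\nu_j$ is $\tau c_j/\sigma$.

Orthogonality gives $\|\sum X_j^2-1\|_{L^2}\le|c|_\infty/\sigma$. Consider any sequence with $|c|_\infty/\sigma\to0$, allowing $N$ to vary. Expanding the logarithm shows that
$$\Pi_\tau-e^{\tau^2/2}e^{i\tau S}\to0$$
boundedly in measure. Integrating, we see that $S$ converges in law to $\zeta$.

The function $f_*(y)=\operatorname{sgn}(y)|y|^{q'-1}/\gamma_{q'}^{q'}$ satisfies $\mathbb E\zeta f_*(\zeta)=1$ and $\|f_*(\zeta)\|_{L^q}=1/\gamma_{q'}$. By Fourier uniqueness, sines span a dense subspace of the odd functions in Gaussian $L^q$. Choose a finite sum $f(y)=\sum_l\alpha_l\sin(\tau_ly)$ with $\mathbb E\zeta f(\zeta)=1$ and $\|f(\zeta)\|_{L^q}<1/\gamma_{q'}+\varepsilon$. Set
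$$v=\sigma\sum_l\alpha_le^{-\tau_l^2/2}\operatorname{Im}\Pi_{\tau_l}.$$
Because $\mathbb E\zeta\sin(\tau\zeta)=\tau e^{-\tau^2/2}$, this $v$ satisfies (7) exactly.

Along the sequences above, $\|v\|_{L^q}/\sigma\to\|f(\zeta)\|_{L^q}$. Hence the claimed bound holds when $|c|_\infty\le\delta\sigma$, for some $\delta=\delta(q,\varepsilon)>0$. Otherwise it follows from $\|v\|_{L^\infty}\le C\sigma\le(C/\delta)|c|_\infty$, where $C$ depends only on $f$. ∎

The last assertion of the lemma shows that, for these controllers, bounded second moments at integer times imply bounded second moments at all times.

## III. Conditions for Impossibility of Stabilization

**Theorem 3.1.** *Consider (2) with $(A,B)$ stabilizable and $\rho>0$. For $1<q<\infty$,*
$$\min(1,1/\gamma_{q'})\,\rho\le U_q^-\le U_q\le\max(1,\gamma_q)\,\rho.\tag{9}$$
*If $m=1$, then*
$$\rho/\gamma_{q'}\le U_q^-\le U_q\le\gamma_q\rho.\tag{10}$$
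*For $q=1$, the upper bounds still hold, and*
$$U_1^-\ge\frac{\rho}{4\sqrt n}.\tag{11}$$

*Proof.* Use the full reduction. Lemma 2.1(a) and (1) give the lower bound in (9). For $m=1$ we have $\|\hat B^{\mathsf T}\xi\|_{L^{q'}}=\gamma_{q'}\rho$, which gives the lower bound in (10).

For (11), write $\xi=X^{1/2}Z$ with $Z$ standard normal in dimension at most $n$. Since $e^{-\hat A^{\mathsf T}t}Xe^{-\hat At}\le X$,
$$\|\hat B^{\mathsf T}e^{-\hat A^{\mathsf T}t}X^{1/2}\|_F^2\le\operatorname{tr}(\hat B^{\mathsf T}X\hat B)=\rho^2.$$
Thus $|||\xi|||\le\rho\|Z\|$ and $w\le\rho\sqrt n$. Apply Lemma 2.1(b).

For the upper bounds, use the stabilizing feedback $u=-B^{\mathsf T}P_\varepsilon x$. Its stationary power is at most $\operatorname{tr}(D^{\mathsf T}P_\varepsilon D)$, by the Riccati equation. From $x_0=0$, the input is centered Gaussian and its covariance increases to the stationary value. Apply (1), or the exact scalar moment when $m=1$, and let $\varepsilon\downarrow0$. ∎

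For $q=2$ the theorem recovers the known value $U_2=\rho$. Any linear policy started at the origin, including a dynamic or time-varying one, produces centered Gaussian inputs. By Lemma 2.1(c), it needs fuel at least $\sqrt{2/\pi}\,\rho$.

### A. Tightness of the constants

**Proposition 3.2.** *For every $1<q<\infty$, each of the four constants in (9) and (10) is the best dimension-free constant for $U_q$. For $q=1$ and $m=1$, the upper constant $\gamma_1$ is also best possible.*

*Proof.* **The constant $1/\gamma_{q'}$.** In (8), take $c(k)=-(1-e^{-2a})z(k)$, implemented by Lemma 2.2(b). Then $z(k+1)=e^{-a}z(k)+e^a\eta(k)$, which is stable. The vector $c(k)$ is centered Gaussian with real covariance at most $(e^{2a}-1)I/2$. Gaussian moment bounds give
$$\|\sigma\|_{L^q}\le\sqrt{e^{2a}-1}\,(1+o(1))\sqrt n,\qquad \bigl\||c|_\infty\bigr\|_{L^q}\le\sqrt{e^{2a}-1}\;O(\sqrt{\log n}).$$
The input vanishes on $[0,1)$, so a uniform bound per period implies (3) at all times. Therefore, as $N\to\infty$,
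$$\frac{U_q}\rho\le e^a\sqrt{\frac{e^{2a}-1}{2a}}\Bigl(\frac1{\gamma_{q'}}+\varepsilon+o(1)\Bigr).$$
Now let $a$ and $\varepsilon$ tend to zero.

**The constant $\gamma_q$, for $q\ge1$.** Let $A$ be an $n\times n$ Jordan block with eigenvalue $1$. Let $B$ be a column with $(A,B)$ controllable, and put
$$D=\int_0^\infty e^{-At}B\,\sqrt2e^{-t}\,dt.$$
The entries of $e^{-At}B$ span the functions $e^{-t}Q(t)$, where $Q$ is a polynomial of degree below $n$. The number $\rho$ is the $L^2$ norm of the projection of $\sqrt2e^{-t}$ onto this span, so $\rho=1$.

Suppose that for arbitrarily large $n$ a policy $u_n$ stabilizes from the origin at a fixed level $\mu$. Set $y(t)=\int_0^t\sqrt2e^{-(t-s)}dW(s)$. Since $e^{-At}x(t)\to0$ in $L^2$, variation of constants and stochastic Fubini give
$$\int_0^\infty e^{-t}Q(t)\bigl(u_n(t)+y(t)\bigr)\,dt=0\quad\text{a.s.},\qquad\deg Q<n.$$
For a bounded random variable $Z$, the measures $e^{-t/2}\mathbb E[Z(u_n+y)(t)]\,dt$ have uniformly bounded total variation, by (3). The functions $e^{-t/2}Q(t)$ are dense in $C_0[0,\infty)$. Consequently
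$$\mathbb E\int Z\varphi(t)\bigl(u_n(t)+y(t)\bigr)\,dt\to0$$
for every continuous $\varphi$ of compact support.

Finite sums of the tests $Z\varphi$ with support in $(0,t_1)$ are norming for $L^q(\Omega\times[0,t_1])$, also when $q=1$. Hence $\int_0^{t_1}\mathbb E|y|^q\le\mu^qt_1$. Letting $t_1\to\infty$ gives $\mu\ge\gamma_q$.

**The constant $1$.** Take $A=I_m/2$ and $B=D=I_m$, so $\rho=\sqrt m$. Lemma 2.1(a) and the feedback $u=-x$ give
$$m/\|\chi_m\|_{L^{q'}}\le U_q\le\|\chi_m\|_{L^q}.$$
Both sides are asymptotic to $\rho$ as $m\to\infty$. ∎

### B. A fuel version of the matrix inequality test

In this subsection we add multiplicative noise $\sum_iC_ix\,dW_i$ to (2), with independent Wiener processes as in [1]. Stabilizability is not needed.

Let $F(y)=e^{-y^2}\int_0^ye^{s^2}ds$ be Dawson's function, so $F'=1-2yF$. It has its maximum $1/(2y_0)$ at $y_0=0.9241\ldots$, and it is increasing and concave on $[0,y_0]$.

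**Proposition 3.3.** *Let $R\ge0$ be real symmetric, with $\tau=\operatorname{tr}(D^{\mathsf T}RD)>0$ and $\beta=\lambda_{\max}(B^{\mathsf T}RB)$. Put $\Lambda=A^{\mathsf T}R+RA+\sum_iC_i^{\mathsf T}RC_i$. Suppose that, for some $\phi>0$,*
$$x^{\mathsf T}\Lambda x-\sum_i\frac{(x^{\mathsf T}RC_ix)^2}{x^{\mathsf T}Rx}\ge\phi\,x^{\mathsf T}Rx\quad\text{whenever }Rx\ne0.\tag{12}$$
*If (3) holds with $q=1$ and*
$$\mu\sqrt\beta<J:=\frac{y_0}{\sqrt2}\sqrt{\phi\tau},$$
*then $\mathbb E\|x(t)\|\to\infty$ for every $x_0$. The constant $y_0/\sqrt2=0.6535\ldots$ cannot be increased.*

*Proof.* Put $r=\sqrt{x^{\mathsf T}Rx}$, $\kappa=\sqrt{\phi/(2\tau)}$, and $g(r)=2y_0F(\min(\kappa r,y_0))$. Then $V(x)=\int_0^rg$ is $C^2$, with $0\le g\le1$ and $0\le g'\le g/r$.

For $r>0$, write $s_1$ for the sum in (12) and $s_2=\|D^{\mathsf T}Rx\|^2/r^2\le\tau$. The Itô drift of $V$ is
$$\frac g{2r}\bigl(x^{\mathsf T}\Lambda x+\tau+2x^{\mathsf T}RBu\bigr)+\frac12\Bigl(g'-\frac gr\Bigr)(s_1+s_2)\ \ge\ \frac{\phi rg+\tau g'}2-\sqrt\beta\,\|u\|.$$
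The last fraction equals $J$ when $\kappa r\le y_0$, by the equation for $F$. It exceeds $J$ otherwise. At $r=0$, the drift is at least $\tau g'(0)/2=J$.

Davis's inequality, applied on short intervals, gives $\mathbb E\sup_{s\le t}\|x(s)\|<\infty$. Since $\nabla V$ is bounded, the local martingale has mean zero. Thus $\mathbb Er(t)\ge\mathbb EV(x(t))\ge(J-\mu\sqrt\beta)t$.

For sharpness, take a scalar system with $A>0$, $B=D=R=1$, $C_i=0$ and $\phi=2A$. Approximate the reflecting control by
$$u=-K\operatorname{sgn}(x)\,(|x|-y_0/\kappa)_+,\qquad K>A.$$
This feedback is stabilizing, and the drift of $V$ equals $J-(1-A/K)|u|$. Since $V\ge0=V(0)$, constraint (3) holds with $\mu=J/(1-A/K)$. Let $K\to\infty$. ∎

When all $C_i$ vanish, the hypotheses on $R$ in [1, Theorem 3.1] imply ours; a Hermitian $R$ may be replaced by its real part. That theorem excludes root-mean-square levels below $\sqrt{\phi\tau/\beta}$. The same certificate therefore excludes fuel levels below $0.6535\sqrt{\phi\tau/\beta}$. The next section shows that the exact threshold $\rho$ has no such property.

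## IV. Special Setting with Matched Noise

We return to (2) and let $D=B$, so that the input reaches the plant through an additive Gaussian channel. By (4), every reduction has $X=I$ and $\hat\rho^2=2\sum\operatorname{Re}\lambda$, summed over its eigenvalues.

**Theorem 4.1.** *Take the infimum over all stabilizable systems (2) with $n$ states, any number of inputs, $D=B$ and $\rho>0$. As $n\to\infty$,*
$$\inf\frac{U_1}{\rho}=\Bigl(\frac12+o(1)\Bigr)\sqrt{\frac{\log n}{n}}.$$
*The same holds for $U_1^-$, and single-input systems attain this asymptotic value.*

We bound $U_1^-$ from below in Part A and $U_1$ from above in Part B.

### A. The lower bound

The change $(A,B)\mapsto(sA,\sqrt sB)$ is a rescaling of time and input. It multiplies both $U_1^-$ and $\rho$ by $\sqrt s$. We may therefore assume $\rho^2=2n$. With $L=\log n$, we must prove
$$U_1^-\ge(1-o(1))\sqrt{L/2}.$$
Fix $\varepsilon\in(0,1/2)$. All error terms below depend only on $n$ and $\varepsilon$.

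**Step 1: one large eigenvalue.** A reduction to a single eigenvalue $\lambda$ has $w\le\hat\rho$. Lemma 2.1(b) then gives $U_1^-\ge\sqrt{2\operatorname{Re}\lambda}/4$. So we may assume that all real parts are below $4L$.

The positive real parts sum to $n$. Hence at least $\varepsilon n/(4L)$ of them are at least $1-\varepsilon$. For large $n$, the interval $[1-\varepsilon,4L]$ is covered by at most $L$ intervals $[\alpha,(1+\varepsilon)\alpha]$ with $\alpha\ge1-\varepsilon$. By conjugate symmetry, some half-strip
$$\alpha\le\operatorname{Re}\lambda\le(1+\varepsilon)\alpha,\qquad\operatorname{Im}\lambda\ge0,$$
contains at least $\varepsilon n/(8L^2)$ eigenvalues. Divide it into rectangles of height $H\alpha$, where $H=6/\varepsilon$.

**Step 2: a crowded rectangle.** Suppose that a rectangle with lower edge at height $\omega$ contains $k\ge L^3$ eigenvalues. Reduce to these, and put $\tilde A=\hat A-i\omega I$.

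In a unitary Schur basis, the strictly upper triangular part of $\tilde A$ equals that of $\hat B\hat B^*$. Its Frobenius norm is therefore at most $\operatorname{tr}\hat B\hat B^*=\hat\rho^2$. For large $n$, the diagonal has Frobenius norm at most $\sqrt k(H+2)\alpha\le k\alpha\le\hat\rho^2$. Thus $\|\tilde A\|_F\le2\hat\rho^2$.

For $y(t)=\hat B^*e^{-\tilde A^*t}p$, identity (4) gives $\int_0^\infty\|y\|^2=\|p\|^2$ and $\int_0^\infty\|y'\|^2=\|\tilde A^*p\|^2$. It follows that
$$|||p|||^2=\sup_t\|y(t)\|^2\le2\|p\|\,\|\tilde A^*p\|.$$
Since $X=I$, we obtain $w^2\le2\sqrt k\,\|\tilde A\|_F\le4\sqrt k\,\hat\rho^2$. Lemma 2.1(b) and $\hat\rho^2\ge2k\alpha\ge k$ now give
$$U_1^-\ge k^{1/4}/8\ge L^{3/4}/8,$$
which suffices for large $n$.

**Step 3: many occupied rectangles.** Otherwise, at least $\varepsilon n/(8L^5)$ rectangles are occupied. Select an eigenvalue from every second occupied one, omitting the lowest. We obtain $\lambda_1,\dots,\lambda_K$ with $\log K=(1-o(1))L$. Their imaginary parts are at least $H\alpha$ and are separated by at least $H\alpha$.

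By stabilizability, we can choose left eigenvectors $v_j^*A=\lambda_jv_j^*$ with $\|v_j^*B\|=1$. Put
$$Z_j(t)=\int_0^te^{-\lambda_js}v_j^*B\,dW,\qquad Z_j=Z_j(\infty).$$
Then $\mathbb E|Z_j|^2\ge1/(2(1+\varepsilon)\alpha)$. Also $|\mathbb EZ_jZ_l|\le1/(H\alpha)$ for all $j,l$, and $|\mathbb EZ_j\overline{Z_l}|\le1/(H\alpha)$ for $j\ne l$. Consequently, for $j\neq l$,
$$\mathbb E\bigl(\operatorname{Re}(Z_j-Z_l)\bigr)^2\ge\frac12\Bigl(\frac1{(1+\varepsilon)\alpha}-\frac6{H\alpha}\Bigr)\ge\frac{1-2\varepsilon}{2\alpha}.$$
The Sudakov–Fernique inequality [13] says that, for centered Gaussian families, larger increment variances give a larger expected maximum. Comparison with independent variables of variance $(1-2\varepsilon)/(4\alpha)$ yields
$$\mathbb E\max_j|Z_j|\ge(1-o(1))\sqrt{\frac{(1-2\varepsilon)L}{2\alpha}}.\tag{13}$$

Variation of constants gives
$$e^{-\lambda_jt}v_j^*x(t)=v_j^*x_0+Z_j(t)+\int_0^te^{-\lambda_js}v_j^*Bu\,ds.$$
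Integration by parts in (3) gives $\mathbb E\int_0^\infty e^{-\alpha s}\|u\|\,ds\le\mu/\alpha$. By symmetry and convexity, the constants $v_j^*x_0$ cannot decrease $\mathbb E\max_j|Z_j(t)|$. Hence
$$\liminf_{t\to\infty}e^{-\alpha t}\,\mathbb E\max_j|v_j^*x(t)|\ge\mathbb E\max_j|Z_j|-\mu/\alpha.$$
Together with (13), this shows
$$U_1^-\ge(1-o(1))\sqrt{(1-2\varepsilon)(1-\varepsilon)L/2}.$$
Letting $\varepsilon\downarrow0$ completes the lower bound.

### B. A controller that attains the bound

We use (6), with $N$ large and $a$ small depending on $N$. Put $b=\sqrt{(\log N)/2}+1\ge5$ and
$$\psi(r)=\begin{cases}b+1,&r<b,\\2r,&r\ge b.\end{cases}$$
With $Y_j=\sqrt a\,z_j$, choose
$$c_j=-\sqrt a\,\psi(|Y_j|)\,Y_j/|Y_j|,$$
and set $c_j=0$ when $Y_j=0$. Implement this choice by Lemma 2.2(a). The input then costs only the largest of the demands $|c_j|$, up to the factor $e^a(1+1/N)$.

**A Lyapunov function.** On $\mathbb C=\mathbb R^2$, with $r=|Y|$, consider $\mathcal L=\frac14\Delta+(r-\psi(r))\partial_r$. For $0<r\le b$, define
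$$g(r)=\frac{4\delta}{r}\,e^{-2(b+1-r)^2}\int_0^rs\,e^{2(b+1-s)^2}\,ds,$$
where $\delta$ is fixed by $g(b)=1$. Restricting the integral to $[0,1]$ gives $\delta\le4be^{-2b^2}$. In particular, $N\delta\to0$ as $N\to\infty$.

We have $g'(b)=4+4\delta-1/b\in[3,5]$. Extend $g$ affinely beyond $b$ with this slope, and put $V(Y)=\int_0^{|Y|}g$. Since $g$ is analytic at zero and $g(r)=2\delta r+O(r^2)$, the function $V$ is $C^2$ with a bounded Lipschitz Hessian.

Direct differentiation gives $\mathcal LV=\delta$ for $r<b$. For $r\ge b$, it gives $\mathcal LV\le5/2-rg\le-rg/2$. Thus
$$\mathcal LV\le\delta-h,\qquad h(r)=\tfrac12rg(r)\mathbf 1_{r\ge b}.$$
Moreover, $\psi\le b+1+4h$ and $1+r^2\le C_b(1+h)$.

**The sampled system.** By (8), the increment $d$ of $Y_j$ has conditional mean
$$a\bigl(Y_j-\psi Y_j/|Y_j|\bigr)+O\bigl(a^2(1+r)\bigr),$$
where the direction is read as zero at the origin. Its centered part is Gaussian with covariance $aI/2+O(a^2)$. The second-order Taylor remainder of $V$ is at most $C_b\min(|d|^2,|d|^3)$, whose conditional mean is $O(a^{3/2}(1+r^2))$. Therefore, for $a$ sufficiently small depending on $b$,
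$$\mathbb E[V(Y_j(k+1))\mid\mathcal F_k]\le V(Y_j(k))+a\bigl(2\delta-\tfrac12h(|Y_j(k)|)\bigr).\tag{14}$$
The function $V$ grows quadratically and satisfies $V\le C_b(1+h)$. So (14) implies bounded second moments.

Summing (14) from $Y_j(0)=0$ also gives
$$\sum_{l=0}^k\mathbb Eh(|Y_j(l)|)\le4\delta(k+1).$$
Now $|c|_\infty\le\sqrt a\,(b+1+4\sum_jh(|Y_j|))$, and the input vanishes on $[0,1)$. Hence, for every $t>0$,
$$\frac1t\,\mathbb E\int_0^t|u|\,ds\le e^a(1+1/N)\sqrt a\,(b+1+32N\delta).$$
Take also $a\le1/N$ and divide by $\rho=\sqrt{2na}$. This proves the upper bound for $n=2N$. For odd $n$, append a decoupled stable state with no input and no noise. ∎

## V. Examples

*Example 1.* Consider the additive-noise setting of [1, Example 1], with
$$A=\begin{bmatrix}0&1\\-1&1.5\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=\begin{bmatrix}1\\1\end{bmatrix}.$$
Here $P=3I$, so the exact power threshold is $6$. The range certified in [1] is $[0,1)$. Theorem 3.1 gives $2.81<U_4<3.23$ and $U_1<1.96$. The certificates reported in [1], combined with Proposition 3.3, give $U_1^->0.65$.

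*Example 2.* The fuel threshold can depend strongly on frequencies that the power threshold ignores. Replace $\nu_j$ in (6) by $j$, with $a\le1$ and $N\ge2$. This leaves $\rho$ unchanged.

In the full reduction, $\hat B^{\mathsf T}e^{-\hat A^{\mathsf T}t}\xi=e^{-at}Q(t)$, where $Q$ is a Gaussian trigonometric polynomial of degree $N$ and period one. Its pointwise variance is at most $e^2\rho^2$. By Bernstein's inequality, $\sup|Q|$ is at most twice the maximum of $|Q|$ over $O(N)$ equally spaced points. Thus $w=O(\rho\sqrt{\log n})$.

Lemma 2.1(b) gives $U_1^-\ge c\rho/\sqrt{\log n}$ for an absolute $c>0$. For small $a$, the lacunary bank needs only $O(\rho\sqrt{\log n/n})$.

*Example 3.* With multiplicative noise, no positive comparison holds even for one state. Consider
$$dx=(-x+u)\,dt+2x\,dW_1+dW_2.$$
By [1], stabilization requires power at least $2$. Use $u=-2\operatorname{sgn}(x)(|x|-b)_+$. The drift of $x^2$ is at most $-2x^2+4b|x|+1$, so the second moment is bounded.

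Since $xu\le0$, the drift of $V=(1+x^2)^{5/8}$ is at most $C-cV$, with positive constants independent of $b$. From $x_0=0$ we obtain
$$\mathbb E|u|\le2b^{-1/4}\,\mathbb E|x|^{5/4}=O(b^{-1/4})$$
uniformly in time. The fuel threshold is therefore zero. In particular, the subtracted term in (12) cannot be dropped.

## VI. Conclusion

For stabilizable systems with additive noise, the power threshold determines the threshold of every finite moment order above one, up to sharp dimension-free constants. At order one, nonlinear control can outperform all linear policies by a factor of order $\sqrt{n/\log n}$. For matched noise we determined the smallest ratio of the fuel threshold to $\rho$, including its leading constant. For arbitrary $D$, that ratio lies between $1/(4\sqrt n)$ and $(\frac12+o(1))\sqrt{\log n/n}$, and its exact order remains open.
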